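# A cube-root depth law for quantum Hamiltonian-based models via energy transport and internal clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Quantum Hamiltonian-Based Model (QHBM) is a classical distribution over bit strings followed by one unitary circuit. We ask how its smallest attainable loss depends on the circuit depth $d$, and we answer this for the critical transverse-field Ising chain. At every finite positive temperature the optimum on $n$ qubits is $n/d^{3-o(1)}$, in either relative entropy and in log-fidelity. The depth needed for constant error is therefore $n^{1/3+o(1)}$, although the same state is a mixture of constant-depth states. The lower bound comes from energy transport, allows any classical distribution, and extends to interacting Heisenberg chains. The upper bound uses independent bits and a circuit that builds clocks out of the chain's own thermal modes. Although the target is a free-fermion state, non-Gaussian gates are essential: the best free-energy loss of a matchgate circuit is $\Theta(n/d^2)$.

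## I. Introduction

Variational models of thermal states come in two kinds. Some prepare a purification or apply a channel, and then discard ancillas. Others draw a bit string from a classical distribution and feed it to a single unitary circuit. The second kind includes the product spectrum ansatz of Martyn and Swingle [1], the QHBMs of Verdon et al. [2], and the model of Liu et al. [3]. Its attraction is that the entropy and partition function of the model are classical.

Sbahi et al. [4] exploit this property in their natural-gradient and mirror-descent methods. Their route to time efficiency assumes that a fixed-depth diagonal ansatz fits the target, and they test it on the critical Ising chain at several depths. Martyn and Swingle also argue that low depth should often suffice, because thermal correlations are short ranged. This raises a question that precedes optimization: *how small can the loss be at depth $d$?*

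Known results do not settle it. Gibbs states of chains have shallow preparations [5, 6], and Pilatowsky-Cameo et al. [7] recently showed that they are exact mixtures of constant-depth states at every positive temperature. These constructions discard ancillas or let the circuit depend on the sample. Within the QHBM class, the Ising chain is diagonalized exactly in depth $O(n)$ [8, 9], and cutting it into blocks gives loss $O(n/d)$. Shallow diagonalizing circuits have been studied numerically for localized chains [10], and transport has been related to slow operators and to eigenstate thermalization [11, 12]. We are not aware of an earlier sharp rate, or of a polynomial depth lower bound for approximating the Gibbs state of a chain by a QHBM. This work provides both.

## II. Overview of contributions

### A. The optimal depth of a spectral ansatz

Our main result, Theorem V.2, concerns the benchmark Hamiltonian of [4],
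$$H=-\sum_{j=1}^{n-1}\hat Z_j\hat Z_{j+1}-\sum_{j=1}^n\hat X_j .\tag{TFIM}$$
Its optimal loss at depth $d$ lies between $cn/d^3$ and $C_\varepsilon n/d^{3-\varepsilon}$ for every $\varepsilon>0$. The lower bound allows any classical distribution, while the upper bound uses a product distribution. A more expressive energy-based model therefore cannot improve the exponent.

### B. Transport as an obstruction

Theorem IV.2 applies to every translation-invariant nearest-neighbor chain. If energy profiles somewhat wider than the light cone of the circuit relax within time $T$, then the loss is at least $cn/T^3$. We verify this hypothesis with $T=O(d)$ for Ising and Heisenberg chains.

### C. An advantage for non-Gaussian gates

Matchgate circuits need depth $\Theta(\sqrt n)$ to reach constant free-energy loss (Proposition V.1). General gates thus give a polynomial saving on a free-fermion problem.

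## III. Background

### A. Models and loss functions

Let $H$ be a translation-invariant nearest-neighbor interaction restricted to an open chain of $n$ qubits. The target is $\sigma=e^{-\beta H}/\operatorname{tr}e^{-\beta H}$, with $0<\beta<\infty$ fixed. A *depth-$d$ QHBM* is a state
$$\rho=\sum_{z\in\{0,1\}^n}p(z)\,U|z\rangle\langle z|U^\dagger ,$$
where $p$ is any distribution and $U$ has $d$ layers of arbitrary nearest-neighbor gates.

The loss $\mathcal L(\rho)$ denotes any of three quantities:

- the free-energy loss $D(\rho\Vert\sigma)$, used for Gibbs sampling;
- the learning loss $D(\sigma\Vert\rho)$;
- the log-fidelity loss $-\ln F$, where $F=\Vert\sqrt\rho\sqrt\sigma\Vert_1^2$.

The third is at most each of the first two.

We write $\langle Y\rangle=\operatorname{tr}\sigma Y$, $\Vert Y\Vert_\sigma^2=\langle Y^\dagger Y\rangle$, $Y(t)=e^{iHt}Ye^{-iHt}$ and $\dot Y=i[H,Y]$. Unlabelled norms and operator error terms refer to the operator norm. Constants, including those hidden in $\lesssim$, may depend on $\beta$, the interaction and other fixed data, but never on $n$, $d$, or the scales $\ell$ and $T$.

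### B. Locality of one-dimensional Gibbs states

We use three published facts, all uniform in $n$.

**(F1)** If the chain is split into consecutive intervals $I_1,B,I_2$, then $(1-\zeta)\,\sigma_{I_1}\otimes\sigma_{I_2}\le\sigma_{I_1I_2}\le(1+\zeta)\,\sigma_{I_1}\otimes\sigma_{I_2}$ with $\zeta=Ce^{-c|B|}$ [13, Theorem 6.2 and Proposition 8.1].

**(F2)** If $P$ has bounded norm and support diameter, and $|z|\le\beta$, then $e^{zH}Pe^{-zH}$ has bounded norm. It is within $O(e^{-r})$ of an operator supported within distance $r$ of $P$ [14], [13, Proposition 3.2].

**(F3)** For such $P$ and $|t|\le T$, the operator $P(t)$ is within $O(e^{-T})$ of one supported within distance $CT$ of $P$ [15].

By (F1), bounded, centered operators $o_x$ that are exponentially localized at $x$ satisfy
$$\Big\Vert\sum_xa_xo_x\Big\Vert_\sigma^2\lesssim\sum_x|a_x|^2 .\tag{1}$$
Factorizing at the largest gap also shows that a sum of $\ell$ such strictly local terms has fourth moment $O(\ell^2)$.

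## IV. A depth lower bound from energy transport

### A. Relaxation of energy profiles

A QHBM commutes with every operator $U\hat Z_xU^\dagger$. If it approximates $\sigma$, these local operators must nearly commute with $H$, which should prevent energy from moving.

Let $h_x$ be the energy on the bond $(x,x+1)$, with on-site terms shared equally between adjacent bonds. Fix a smooth real function $\varphi\ne0$ supported in $[0,1]$. An *energy profile of width $\ell$* is
$$A=\sum_x\varphi_x\,(h_x-\langle h_x\rangle),\qquad\varphi_x=\varphi\big((x-x_0)/\ell\big),$$
placed at distance at least $\ell$ from both ends of the chain.

**Definition IV.1.** Fix $\alpha>0$. Energy *relaxes on scale $\ell$ by time $T\ge\ell$* if every such profile satisfies $\Vert A(t)-A\Vert_\sigma^2\ge\alpha\ell$ for some $t\in[0,T]$.

Since $\Vert A\Vert_\sigma^2\lesssim\ell$, this asks only that a fixed fraction of the fluctuation move.

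**Theorem IV.2.** There is $c>0$ with the following property. If energy relaxes on scale $\ell$ by time $T\le cn$, and $1\le d\le c\ell$, then every depth-$d$ QHBM satisfies $F(\rho,\sigma)\le e^{-cn/T^3}$.

The proof is in Appendix A. Each window of length of order $T$ contributes squared Hellinger distance at least of order $T^{-2}$, and there are of order $n/T$ windows.

### B. Applications

The energy current is $j_x=i[h_{x-1},h_x]$. Call it *conserved* if $i[H,j_x]=k_x-k_{x+1}$ in the bulk, for translates $k_x$ of a local operator. Call it *nontrivial* if $\sum_xj_x$ fails to commute with some single-site operator in the bulk.

**Corollary IV.3.** If the energy current is conserved and nontrivial, then every depth-$d$ QHBM with $1\le d\le cn$ has $\mathcal L(\rho)\ge cn/d^3$.

For $H=-J\sum\hat Z_x\hat Z_{x+1}-\Gamma\sum\hat X_x$, direct calculation gives
$$j_x=J\Gamma(\hat Y_x\hat Z_{x+1}-\hat Z_{x-1}\hat Y_x),\qquad k_x=2J\Gamma^2(\hat Y_{x-1}\hat Y_x-\hat Z_{x-1}\hat Z_x).$$
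The corollary therefore covers every Ising chain with $J\Gamma\ne0$. It also covers zero-field XYZ chains with at least two nonzero couplings, whose energy current is a conserved charge [16].

For a chain that satisfies Definition IV.1 diffusively, with $T=O(\ell^2)$, the theorem gives $cn/d^6$ for $d\le c\sqrt n$. We do not prove diffusion for any chain.

## V. Attaining the bound

### A. Motivation

We now specialize to (TFIM). Deleting a bond makes an error of order one. A smooth cut of width $\ell$ does better. We obtain it from a fermionic version of the folding used for local cosine bases [17]. It leaves a coupling $g$ between blocks whose thermal fluctuation is of order $\ell^{-1/2}$. Gaussian circuits can go no further.

**Proposition V.1.** Restrict $U$ to a layer of Hadamard gates followed by $d$ layers of nearest-neighbor matchgates, and let $p$ be arbitrary. For $1\le d\le cn$, the minimum of $D(\rho\Vert\sigma)$ is $\Theta(n/d^2)$.

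Here matchgates are the gates generated by quadratic operators in the Majorana variables of (TFIM). The proof is in Appendix B.

### B. Decoupling with internal clocks

To match Corollary IV.3, the error at each cut must fall to nearly $1/\ell$. The parity of a block anticommutes with $g$, so flipping it periodically cancels $g$, as in dynamical decoupling [18]. A flip spread over time $T$ costs only $O(1/T)$, however many modes it affects.

A static circuit has no time parameter, but it can read one from a quantum clock. This device goes back to Howland [19] and is related to Rokhlin-type arguments for flows [20]. We assemble clocks from polylogarithmically many wave packets of the chain itself. A finite clock fails near the ends of its energy ladder, so we switch it off smoothly there and use several in succession. Work qubits come from algorithmic cooling [21], and oblivious amplitude amplification [22] restores unitarity.

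> **Algorithm 1: Clocked QHBM**
> 1. Draw independent bits and use matchgates to prepare the Gibbs state of decoupled blocks.
> 2. In each cell of the chain, apply the clock-controlled unitaries $B_k,\dots,B_1$ of Appendix C. These restore the couplings between blocks.
> 3. Apply the folding unitary $G$ of Appendix B.

**Theorem V.2.** For (TFIM) and every $0<\beta<\infty$ there is $c>0$, and for every $\varepsilon>0$ there is $C_\varepsilon$, such that for $1\le d\le cn$ and each of the three losses,
$$c\,\frac n{d^3}\ \le\ \inf_{\rho\ \text{of depth}\ d}\mathcal L(\rho)\ \le\ C_\varepsilon\frac n{d^{3-\varepsilon}} .$$
The upper bound is attained with a product distribution $p$.

The lower bound is Corollary IV.3, and the upper bound is proved in Appendix C. In particular, the least depth that reaches a fixed positive loss is $n^{1/3+o(1)}$. At depth $o(n^{1/3})$, the trace distance between the target and every QHBM tends to one.

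## VI. Discussion & Outlook

Compared with the constant-depth mixtures of [7], a QHBM has one extra constraint: every sample passes through the same unitary. That constraint makes the entropy classical, and we have shown that it costs polynomial depth even at high temperature. Fixed depth remains adequate for a small loss *per site*, with $\delta^{-1/3-o(1)}$ layers giving loss $\delta$ per site.

Our upper bound is asymptotic, and its constants grow quickly as $\varepsilon\to0$. We make no claim that gradient descent finds the circuit. The folding step also uses a reflection symmetry specific to the critical coupling. It remains open whether every chain admits loss $n/d^{3-o(1)}$, and whether $\varepsilon$ can be removed.

## References

[1] J. Martyn and B. Swingle, arXiv:1812.01015.
[2] G. Verdon, J. Marks, S. Nanda, S. Leichenauer and J. Hidary, arXiv:1910.02071.
[3] J.-G. Liu, L. Mao, P. Zhang and L. Wang, Mach. Learn.: Sci. Technol. 2, 025011 (2021).
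[4] F. M. Sbahi et al., arXiv:2206.04663.
[5] K. Kato and F. G. S. L. Brandão, arXiv:1609.06636.
[6] T. Bergamaschi and C.-F. Chen, arXiv:2510.08533.
[7] S. Pilatowsky-Cameo, G. Styliaris, A. Bakshi and D. Malz, arXiv:2609.35973.
[8] F. Verstraete, J. I. Cirac and J. I. Latorre, Phys. Rev. A 79, 032316 (2009).
[9] Z. Jiang, K. J. Sung, K. Kechedzhi, V. N. Smelyanskiy and S. Boixo, Phys. Rev. Applied 9, 044036 (2018).
[10] F. Pollmann, V. Khemani, J. I. Cirac and S. L. Sondhi, Phys. Rev. B 94, 041116 (2016).
[11] H. Kim, M. C. Bañuls, J. I. Cirac, M. B. Hastings and D. A. Huse, arXiv:1410.4186.
[12] A. Dymarsky, arXiv:1804.08626.
[13] A. Bluhm, Á. Capel and A. Pérez-Hernández, arXiv:2104.04419.
[14] H. Araki, Commun. Math. Phys. 14, 120 (1969).
[15] E. H. Lieb and D. W. Robinson, Commun. Math. Phys. 28, 251 (1972).
[16] M. P. Grabowski and P. Mathieu, Ann. Phys. 243, 299 (1995); X. Zotos, F. Naef and P. Prelovšek, Phys. Rev. B 55, 11029 (1997).
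[17] R. R. Coifman and Y. Meyer, C. R. Acad. Sci. Paris 312, 259 (1991).
[18] L. Viola and S. Lloyd, Phys. Rev. A 58, 2733 (1998).
[19] J. S. Howland, Math. Ann. 207, 315 (1974).
[20] A. Kishimoto, Commun. Math. Phys. 179, 599 (1996).
[21] L. J. Schulman and U. Vazirani, Proc. STOC (1999).
[22] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, Phys. Rev. Lett. 114, 090502 (2015).
[23] E. P. Wigner and M. M. Yanase, Proc. Natl. Acad. Sci. USA 49, 910 (1963).

## Appendix A: Proof of the transport bound

### 1. Spectral measures

Let $E_a$ and $\sigma_a$ be the eigenvalues of $H$ and $\sigma$. For Hermitian $Y$, let $\mu_Y$ give mass $\frac12(\sigma_a+\sigma_b)|Y_{ab}|^2$ to the frequency $E_a-E_b$. Its moments of order $0,2,4$ are $\Vert Y\Vert_\sigma^2$, $\Vert\dot Y\Vert_\sigma^2$, $\Vert\ddot Y\Vert_\sigma^2$. Since $\sigma_a-\sigma_b=(\sigma_a+\sigma_b)\tanh\frac{\beta(E_b-E_a)}2$,
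$$\langle[Y,Y(t)]\rangle=2i\!\int\!\tanh\tfrac{\beta\omega}2\,\sin\omega t\,d\mu_Y,\qquad\Vert Y(t)-Y\Vert_\sigma^2=2\!\int\!(1-\cos\omega t)\,d\mu_Y .\tag{A1}$$
The same identity, $|\tanh z|\le|z|$ and Cauchy–Schwarz give, for Hermitian $Y$ and $Z$,
$$|\langle[Y,Z]\rangle|\le\beta\Vert Y\Vert_\sigma\Vert\dot Z\Vert_\sigma .\tag{A2}$$

### 2. One window

The operators $f_x=U\hat Z_xU^\dagger$ are commuting involutions, and $f_x$ is supported within distance $d$ of $x$. For a set $B$ of sites, let $\Delta_B(Y)$ be the average of $fYf$ over the group generated by $\{f_x:x\in B\}$. The maps $\Delta_B$ are commuting Hilbert–Schmidt projections.

Fix a profile $A$ and a window $I$ of length $C_0T$ centered on it, with $C_0$ a large constant. Let $\Lambda$ be the set of sites within distance $d$ of the interval carrying $A$, and put $\Delta=\Delta_\Lambda$. Let $\mathcal D$ be the abelian algebra generated by $\{f_x:x\in\Lambda\}$. Since $U^\dagger AU$ is supported in $\Lambda$, we have $\Delta(A^q)\in\mathcal D$ for every $q$.

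**Lemma A.1.** Under the hypotheses of Theorem IV.2, there is a constant $\eta>0$ such that $\delta:=\Vert\sqrt{\sigma_I}-\Delta\sqrt{\sigma_I}\Vert_2\ge\eta/T$.

*Proof.* Suppose that $\delta<\eta/T$, where $\eta\le1$ will be chosen last. Put $\tau=\Delta\sqrt{\sigma_I}$ and $\kappa=\eta+d/\ell$.

The operator $\tau$ commutes with $\mathcal D$. Hence $\Vert[\sqrt{\sigma_I},Z]\Vert_2\le2\delta\Vert Z\Vert$ for $Z\in\mathcal D$, which is a bound on the skew information [23]. For Hermitian $Y$ supported in $I$ we obtain
$$\big|\Vert Y\tau\Vert_2-\Vert Y\Vert_\sigma\big|\le\delta\Vert Y\Vert,\qquad|\langle[Z,Y]\rangle|\le4\delta\Vert Z\Vert\,\Vert Y\Vert_\sigma .\tag{A3}$$

*Step 1: local diagonal operators move slowly.* Partition $\Lambda$ into $O(\ell/d)$ intervals $B$ of at most $d$ sites. Let $f$ be a product of some of the $f_x$ with $x\in B$, and put $m=\Vert\dot f\Vert_\sigma$. Differentiating (A1) at $t=0$ and using (A3) gives
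$$\int\omega\tanh(\beta\omega/2)\,d\mu_f\le2\delta m .$$
Locality gives $\Vert\ddot f\Vert\lesssim d^2$. Splitting the second moment of $\mu_f$ at $|\omega|=W:=\ell\sqrt d$ yields $m^2\lesssim W\delta m+d^4/W^2$. Therefore $m\lesssim\kappa\sqrt d$.

*Step 2: the profile is nearly diagonal.* The operator $(1-\Delta_B)H$ is the average of $f[f,H]$. It therefore has norm $O(d)$ and $\sigma$-norm $O(\kappa\sqrt d)$. Fix $x_B\in B$ and write
$$(1-\Delta_B)A=\varphi_{x_B}(1-\Delta_B)H+(1-\Delta_B)A_B,$$
where $A_B$ is the sum of $(\varphi_x-\varphi_{x_B})(h_x-\langle h_x\rangle)$ over $x$ within distance $d+1$ of $B$. We have $\Vert A_B\Vert\lesssim d$, and (1) gives $\Vert A_B\Vert_\sigma\lesssim(d/\ell)\sqrt d$.

Since $(\Delta_BY)\tau=\Delta_B(Y\tau)$, (A3) now gives $\Vert(1-\Delta_B)(A\tau)\Vert_2\lesssim\kappa\sqrt d$. Commuting projections obey $1-\Delta\le\sum_B(1-\Delta_B)$, so
$$\Vert(A-\Delta A)\tau\Vert_2^2\lesssim\kappa^2\ell .$$

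Next we truncate. For $K\ge1$, let $Z=(\Delta A)\,\mathbf 1(|\Delta A|\le K\sqrt\ell)\in\mathcal D$. Jensen's inequality for diagonal matrix elements gives $(\Delta A)^4\le\Delta(A^4)$. By (A3) and the fourth-moment bound,
$$\operatorname{tr}\tau^2(\Delta A)^4\le\Vert A^2\tau\Vert_2^2\lesssim(\ell+\delta\ell^2)^2\lesssim\ell^2 .$$
Thus $\Vert(\Delta A-Z)\tau\Vert_2^2\lesssim\ell/K^2$. Since $\Vert A-Z\Vert\lesssim\ell$, (A3) yields
$$\Vert A-Z\Vert_\sigma\lesssim(\kappa+1/K)\sqrt\ell .\tag{A4}$$

*Step 3: relaxation forces a commutator.* Let $\bar A=T^{-1}\int_0^T(1-t/T)A(t)\,dt$. Then $\Vert\bar A\Vert_\sigma\lesssim\sqrt\ell$, and integration by parts gives $\Vert i[H,\bar A]\Vert_\sigma\lesssim\sqrt\ell/T$. By (A1),
$$|\langle[A,\bar A]\rangle|=2\int\tanh\tfrac{\beta\omega}2\ \frac{\omega T-\sin\omega T}{(\omega T)^2}\,d\mu_A .$$
The integrand is nonnegative, and for $|\omega|\le1$ it is $\gtrsim T^{-1}\min(1,\omega^2T^2)$.

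Definition IV.1 and (A1) give $\int\min(1,\omega^2T^2)\,d\mu_A\ge\alpha\ell/4$. The operator $\dot A=\sum_x(\varphi_x-\varphi_{x-1})j_x$ has bounded norm, so $\mu_A(|\omega|>1)=O(1)$. As $\ell\ge1/c$ is large, we conclude that $|\langle[A,\bar A]\rangle|\ge c_1\ell/T$.

*Step 4: contradiction.* Apply (A2) and (A4) to $[A-Z,\bar A]$. Apply (A3) to $[Z,\bar A]$ after localizing $\bar A$ to $I$ with (F3). This gives
$$c_1\ell/T\ \lesssim\ (\kappa+1/K+K\eta)\,\ell/T+\ell^2e^{-T},$$
with a constant independent of $K$, $\eta$ and $c$. Choosing $K$ large, and then $\eta$ and $c$ small, makes this false. ∎

### 3. Many windows

*Proof of Theorem IV.2.* Choose $m\gtrsim n/T$ windows separated by gaps of length at least $T$, and let $S$ be their union. By (F1), $\sigma_S\le(1+\zeta)^m\bigotimes_I\sigma_I$ with $\zeta=Ce^{-c'T}$. The marginal $\rho_S$, and hence its square root, is fixed by the map $\Delta$ of every window.

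We use, in order, Hölder's inequality, monotonicity of $\operatorname{tr}\sqrt\rho\sqrt\sigma$ under partial trace, and operator monotonicity of the square root:
$$F\le\operatorname{tr}\sqrt\rho\sqrt\sigma\le\operatorname{tr}\sqrt{\rho_S}\sqrt{\sigma_S}\le(1+\zeta)^{m/2}\operatorname{tr}\Big[\sqrt{\rho_S}\bigotimes_I\Delta\sqrt{\sigma_I}\Big].$$
By Cauchy–Schwarz and Lemma A.1, this is at most $[(1+\zeta)(1-\eta^2/T^2)]^{m/2}\le e^{-cn/T^3}$. ∎

### 4. Conserved currents

*Proof of Corollary IV.3.* Put $a_x=\varphi_x-\varphi_{x-1}$, so that $\sum a_x^2\asymp1/\ell$. Conservation gives $\ddot A=\sum(a_x-a_{x-1})k_x$. This has mean zero, so $\Vert\ddot A\Vert_\sigma\lesssim\ell^{-3/2}$ by (1).

To bound $\dot A$ from below, choose a Pauli operator $P$ with $Y_x:=\sum_y[j_y,P_x]\ne0$. By (F2), $P'\sigma P'\lesssim\sigma$ for every Pauli string $P'$ on the support of $Y_x$. Averaging over $P'$ bounds the marginal there from below, so $\Vert Y_x\Vert_\sigma\gtrsim1$.

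Let $K_x=\sigma^{-1}P_x\sigma\,Y_x^\dagger-Y_x^\dagger P_x$. Cyclicity of the trace gives $\langle K_xZ\rangle=\langle Y_x^\dagger[Z,P_x]\rangle$ for all $Z$. In particular $K_x$ is centered, and it is exponentially localized by (F2). Since $[\dot A,P_x]=a_xY_x+O(\ell^{-2})$, Cauchy–Schwarz and (1) give
$$\ell^{-1}\lesssim\Big|\sum_xa_x\langle K_x\dot A\rangle\Big|\lesssim\ell^{-1/2}\Vert\dot A\Vert_\sigma .$$

Hence $\Vert A(t)-A\Vert_\sigma\ge t\Vert\dot A\Vert_\sigma-\frac12t^2\Vert\ddot A\Vert_\sigma\gtrsim\sqrt\ell$ when $t$ is a small fixed multiple of $\ell$. Apply Theorem IV.2 with $T=\ell$ a large multiple of $d$. ∎

## Appendix B: Gaussian circuits

### 1. Quadratic operators

Put $\gamma_{2j-1}=\hat X_1\cdots\hat X_{j-1}\hat Z_j$ and $\gamma_{2j}=-\hat X_1\cdots\hat X_{j-1}\hat Y_j$. Then (TFIM) becomes $H=i\sum_{x<2n}\gamma_x\gamma_{x+1}$. From now on, "site" means Majorana site.

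The *matrix* of a quadratic operator $K=\frac i4\sum\mathsf K_{xy}\gamma_x\gamma_y$ is the antisymmetric matrix $\mathsf K$. We have $\Vert K\Vert\le\Vert\mathsf K\Vert_1$, and $[K,K']$ has matrix $i[\mathsf K,\mathsf K']$. We need three standard facts.

**(G1)** A Gaussian unitary on $O(\ell)$ adjacent qubits has matchgate depth $O(\ell)$ [9]. A controlled $e^{itK}$ also has depth $O(\ell)$: diagonalize $K$, sweep the control across the interval to apply single-qubit rotations, and undo the diagonalization.

**(G2)** If a quadratic Hamiltonian $H'$ has a bounded matrix, then $\Vert e^{zH'}Ke^{-zH'}\Vert\lesssim\Vert\mathsf K\Vert_1$ for $|z|\le\beta$. When $K$ is Hermitian and $\Vert\mathsf K\Vert_1=O(1)$, the Dyson series then shows that the Gibbs states of $H'$ and $H'+K$ dominate each other up to a constant.

**(G3)** If $K$ is Hermitian and has mean zero in a Gaussian state, its $2q$-th moment is at most $C_q\Vert\mathsf K\Vert_2^{2q}$. Indeed, in Wick's expansion the self-contractions vanish, and each cycle of length $r\ge2$ contributes $O(\Vert\mathsf K\Vert_2^r)$.

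### 2. Folding

Let $\ell$ be large and even. Divide the chain into *cells* of $6\ell$ sites, leaving any remainder at the right end. In each cell, place cuts at the sites $c=2\ell+1$ and $c=4\ell+1$. The *zone* of a cut consists of
$$a_x=\gamma_{c+x},\qquad a'_x=(-1)^x\gamma_{c-x},\qquad1\le x<\ell .$$
The terms of $H$ containing $\gamma_c$ sum to $i\gamma_c(a_1+a_1')$.

Fix a smooth, even, 2-periodic function $\Theta$ that equals $\pi/4$ on $[0,\frac13]$ and $0$ on $[\frac23,1]$. Summing over both zones of a cell, define
$$H_s=i\sum_{x\le\ell-2}(a_xa_{x+1}+a'_xa'_{x+1}),\qquad Q=\frac i2\sum_x\Theta(x/\ell)\,a_xa'_x,\qquad g=i[H_s,Q].$$
Write $Y_t=e^{-iH_st}Ye^{iH_st}$, so that $\partial_tQ_t=-g_t$.

Conjugation by $e^{iQ}$ rotates $(a_x,a_x')$ through the angle $\Theta(x/\ell)$. It preserves $H_s$ wherever that angle is constant, and $e^{-iQ}(a_1+a_1')e^{iQ}=\sqrt2a_1$. Let $G$ be the product of $e^{iQ}$ over all cells. Then
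$$G^\dagger HG=H_1+\sum_{\rm cells}\big(e^{-iQ}H_se^{iQ}-H_s\big),\tag{B1}$$
where $H_1$ is $H$ with each $i\gamma_c(a_1+a_1')$ replaced by $i\sqrt2\gamma_ca_1$.

The Hamiltonian $H_1$ splits into *blocks* of whole qubits, with a new block starting at each cut. Let $R=\prod\hat X_j$ be the parity of the block between the two cuts of a cell. It commutes with $H_1$ and $H_s$, and it anticommutes with $Q_t$ and $g_t$.

**Lemma B.1.** The matrix $\mathsf g$ of $g$ satisfies $\Vert\mathsf g\Vert_1\lesssim1$ and $\Vert\mathsf g\Vert_2^2\lesssim1/\ell$. For $|\tau|,|t|\le\ell$ and $|\lambda|\le1$,
$$\Vert[g_\tau,Q_t]\Vert\lesssim1/\ell,\qquad e^{-i\lambda Q}H_se^{i\lambda Q}=H_s+\lambda g+O(1/\ell).\tag{B2}$$

*Proof.* The matrix $\mathsf g$ has $O(\ell)$ nonzero entries, each $O(1/\ell)$. The second estimate in (B2) follows from the first by Taylor's theorem.

For the first, conjugation reduces us to $t=0$ and $|\tau|\le2\ell$. Let $\theta$ be multiplication by $\Theta(x/\ell)$ on $\{1,\dots,\ell-1\}$, and let $\theta_\tau$ be its evolution under the hopping matrix. The dimension is $O(\ell)$, so it suffices to show that $\Vert[\partial_\tau\theta_\tau,\theta]\Vert\lesssim\ell^{-2}$.

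Conjugation by $\operatorname{diag}(i^x)$ turns the hopping matrix into $2i$ times the adjacency matrix of a path. That matrix and $\theta$ are the restrictions to odd functions of the corresponding operators on the ring $\mathbb Z_{2\ell}$. We may therefore work on the ring.

Expand $\theta$ in the functions $e^{i\kappa x}$, with $\kappa\in(\pi/\ell)\mathbb Z$. The evolved $e^{i\kappa x}$ sends the plane wave $|k\rangle$ to $e^{i\tau\phi(k)}|k+\kappa\rangle$, where $\phi(k)=4\cos(k+\kappa)-4\cos k$. Both $|\phi|$ and $|\phi'|$ are at most $4|\kappa|$. The commutator of its $\tau$-derivative with $e^{i\kappa'x}$ thus has norm at most
$$\max_k\big|\phi(k+\kappa')e^{i\tau\phi(k+\kappa')}-\phi(k)e^{i\tau\phi(k)}\big|\le4|\kappa\kappa'|(1+4|\tau\kappa|).$$
Summing against the rapidly decaying Fourier coefficients of $\Theta$ gives $O(\ell^{-2})$. ∎

### 3. Errors at different cuts add in squares

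**Lemma B.2.** Suppose that $G^\dagger HG=H_0+\sum_bK_b$, where $b$ runs over cells and:

- $H_0$ is quadratic, has a bounded matrix, and does not couple different blocks;
- $H_0-H_1$ is a sum of terms each supported on the first $\ell$ sites of a cell;
- $K_b$ is quadratic on the first $5\ell$ sites of cell $b$, with $\Vert\mathsf K_b\Vert_1=O(1)$.

Let $\rho_0$ be the Gibbs state of $H_0$ and put $\Omega=\sqrt{\rho_0}$. Let $U_b$ be a unitary on the qubits of the first $5\ell$ sites of cell $b$. Assume that $\mathcal E_b=(H_0+K_b)U_b-U_bH_0$ satisfies $\Vert\mathcal E_b\Omega\Vert_2\le\delta$ and $\Vert\mathcal E_b^\dagger\Omega\Vert_2\le\delta$. Then, with $U'=\bigotimes_bU_b$, the state $\rho=GU'\rho_0U'^\dagger G^\dagger$ satisfies
$$D(\rho\Vert\sigma)+D(\sigma\Vert\rho)\lesssim n\delta^2/\ell .$$

*Proof.* No term of $H_0$ meets two of the $U_b$. Hence $\sigma'=U'^\dagger G^\dagger\sigma GU'$ is the Gibbs state of $H_0+\sum E_b$, where $E_b=U_b^\dagger\mathcal E_b$. Each $E_b$ is Hermitian, acts on the three blocks that meet cell $b$, and has $\operatorname{tr}\rho_0E_b^2\le\delta^2$.

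Removing $K_{b-1},K_b,K_{b+1}$ isolates those three blocks. By (G2), the marginal of $G^\dagger\sigma G$ on them is at most a constant times that of $\rho_0$. Therefore
$$\operatorname{tr}\sigma'E_b^2=\operatorname{tr}(G^\dagger\sigma G\,\mathcal E_b\mathcal E_b^\dagger)\lesssim\delta^2 .$$

The sum of the two relative entropies equals $\mathcal J=\beta\sum_b\operatorname{tr}(\rho_0-\sigma')E_b$. Replace $E_b$ by $E_b'=E_b\mathbf 1(|E_b|\le1)$. Since $|E_b-E_b'|\le E_b^2$, this changes $\mathcal J$ by $O(n\delta^2/\ell)$.

Let $S$ be the sum of $\operatorname{tr}\rho_0E_b'-E_b'$ over even $b$, or over odd $b$. Under $\rho_0$ its terms are independent, bounded and centered, with variance at most $\delta^2$. The Gibbs variational principle and the Golden–Thompson inequality give
$$4\beta\operatorname{tr}\sigma'S\le D(\sigma'\Vert\rho_0)+\ln\operatorname{tr}\rho_0e^{4\beta S}\le\mathcal J+O(n\delta^2/\ell).$$
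Adding the two parities gives $\mathcal J\le\mathcal J/2+O(n\delta^2/\ell)$. ∎

### 4. Proof of Proposition V.1

*Upper bound.* Use (B1) with $H_0=H_1$ and $U_b=1$. The operator $g$ has mean zero in $\rho_0$ because it anticommutes with $R$. Lemma B.1 and (G3) then give $\delta^2\lesssim1/\ell$, so the loss is $O(n/\ell^2)$. By (G1), both $G$ and the preparation of $\rho_0$ from independent bits take depth $O(\ell)$. For bounded $d$, the maximally mixed state has loss $O(n)$.

*Lower bound.* Minimizing over $p$ gives the loss $\ln\operatorname{tr}e^{-\beta H}-\ln\sum_ze^{-\beta\langle z|U^\dagger HU|z\rangle}$. The circuit sends the on-site fermion modes and their adjoints to an orthonormal basis $\{f\}$ of $\mathbb C^{2n}$. Each $f$ is supported on at most $4d+2$ sites. With $\psi(x)=\ln2\cosh(\beta x/2)$, the loss equals
$$\frac12\sum_f\Big[\langle f|\psi(i\mathsf H)|f\rangle-\psi\big(\langle f|i\mathsf H|f\rangle\big)\Big]\ \gtrsim\ \sum_f\operatorname{Var}_f(i\mathsf H),$$
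by strong convexity of $\psi$ on $[-4,4]$.

The eigenvalues of $i\mathsf H$ are $4\cos\frac{\pi k}{2n+1}$, and its eigenvectors have entries of modulus at most $n^{-1/2}$. Each $f$ therefore gives weight $O(d/n)$ to each eigenvalue.

At least $n/2$ eigenvalues lie in $[-2,2]$, where their spacing is $\gtrsim1/n$. Their total weight, summed over $f$, is at least $n/2$. Those within $c/d$ of the mean of a given $f$ carry $f$-weight $O(c+d/n)$, which is at most $1/8$ for small $c$. Total weight at least $n/4$ thus lies farther away, and the variances sum to at least $c^2n/4d^2$. ∎

## Appendix C: The clock construction

Fix $0<\varepsilon\le1/10$. Constants may now depend on $\varepsilon$, and $\ell$ is sufficiently large. Choose a power of two $L$ and set
$$L\asymp\ell^{1-5\varepsilon},\qquad T=2\pi L,\qquad s=\ell^{-1/2+\varepsilon},\qquad M=\lceil\ell^{1/2-3\varepsilon}\rceil,\qquad k=\lceil2/\varepsilon\rceil .$$
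We work in one cell and construct $U_b$ for Lemma B.2 with $\delta\lesssim1/T$.

### 1. A register inside the chain

In any bulk interval of even length $\ell'$, and for any $\nu\in[0,4]$, there are orthonormal real vectors $e,e'$ with
$$\mathsf He=\nu e'+O(1/\ell'),\qquad\mathsf He'=-\nu e+O(1/\ell').\tag{C1}$$
To construct them, multiply $e^{i\kappa x}$, where $4\sin\kappa=\nu$, by a tent function symmetric about a bond. Its restrictions $f_0,f_1$ to even and odd sites have equal norm, which we normalize to one. The orthogonal vectors $\operatorname{Re}(e^{i\phi}f_0)$ and $\operatorname{Re}(ie^{i\phi}f_1)$ obey (C1). The difference of their squared norms changes sign under $\phi\mapsto\phi+\pi/2$, so it vanishes at two phases $\pi/2$ apart. At one of these, both squared norms are at least $1/2$, and we normalize.

Place $r+1=\operatorname{polylog}\ell$ such pairs $(e_j,e'_j)$ in disjoint intervals strictly inside the first $\ell$ sites of each cell. Their frequencies $\nu_j$ are specified below, with $\nu_0=0$. Let $\mathsf P$ project onto their span, and define $H_0$ by
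$$\mathsf H_0=(1-\mathsf P)\mathsf H_1(1-\mathsf P)+\sum_j\nu_j\big(e_j'e_j^{\mathsf T}-e_je_j'^{\mathsf T}\big).$$
By (C1), this changes the matrix by $O(r^2/\ell)$ in trace norm per cell. The structural hypotheses of Lemma B.2 therefore hold with $K_b=g+O(1/T)$, and $R$ commutes with $H_0$.

Write $\gamma(e)=\sum_xe(x)\gamma_x$. The even operators
$$\bar Z_j=i\gamma(e_j)\gamma(e'_j),\qquad\bar X_j=i\gamma(e_0)\bar Z_1\cdots\bar Z_{j-1}\gamma(e_j),\qquad1\le j\le r,$$
are the Pauli operators of $r$ qubits, which we call the *register*. They commute with $Q$, $H_s$ and $R$, and $H_0$ acts on them as $-\sum\nu_j\bar Z_j/2$. A Gaussian circuit of depth $O(\ell)$, followed by a Clifford circuit on $r+1$ qubits, turns them into physical qubits outside the zones. We use the register in two ways.

*Clocks.* Qubits with frequencies $1/L,2/L,4/L,\dots,1/2$ form a clock with Hamiltonian $N/L$, up to a constant, where $N\in\{0,\dots,L-1\}$. We take $k$ clocks $N_1,\dots,N_k$. In $\rho_0$ they are independent, and each is uniform up to a factor $e^\beta$.

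*Work qubits.* The remaining register qubits have frequency $1$, and hence excitation probability $q<1/2$. A reversible three-bit gate writes the majority onto one of its bits, which replaces $q$ by $3q^2-2q^3$. Iterating $O(\log\log\ell)$ times yields any polylogarithmic number of work qubits that are all zero except with probability $\ell^{-40}$. Let $\Pi_0$ project onto the input strings for which they are all zero. It commutes with $H_0$.

### 2. The typical subspace

Call an operator $Y$ *tame* if $Y$, $\Omega^{-1}Y\Omega$ and $\Omega^{-1}Y^\dagger\Omega$ have norm $O(1)$. Fixed polynomials in tame operators and their adjoints are tame. For tame $Y$ and any $Z$,
$$\Vert ZY\Omega\Vert_2\lesssim\Vert Z\Omega\Vert_2 .\tag{C2}$$

The operators $R$ and $\Pi_0$ are tame, and so is $e^{i\lambda Q_t}$ for $|\lambda|\le1$. To see the last claim, note that the matrix of $[H_0,Q_t]$ has trace norm $O(1)$, by Lemma B.1 and because only $O(1)$ terms of $H_0-H_s$ meet the zones. Then (G2) gives $\Omega^{-1}Q_t\Omega=Q_t+O(1)$, and the claim follows by exponentiating.

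**Lemma C.1.** There is a projector $\Pi$, commuting with the register, such that $\Vert g_\tau\Pi\Vert\lesssim s$ for $|\tau|\le T$ and $\Vert(1-\Pi)\Omega\Vert_2\lesssim\ell^{-20}$.

*Proof.* Let $\Lambda=\sum_\tau(g_\tau/s)^{2q}$, summed over $\tau\in\ell^{-1}\mathbb Z\cap[-T,T]$, and put $\Pi=\mathbf 1(\Lambda\le1)$. Jensen's inequality gives $\Vert g_\tau\Pi\Vert\le s$ on this grid. The bound $\Vert\partial_\tau g_\tau\Vert\lesssim1$ extends the estimate to all $\tau$.

Each $g_\tau$ has mean zero because it anticommutes with $R$. By (G3), $\operatorname{tr}\rho_0(1-\Pi)\le\operatorname{tr}\rho_0\Lambda\lesssim\ell^{2-2q\varepsilon}$. Take $q\ge21/\varepsilon$. ∎

Combining the lemma with (C2), we obtain for tame $Y$ and any $Z$
$$\Vert ZY\Omega\Vert_2\le\Vert Z\Pi\Vert\,\Vert Y\Omega\Vert_2+O(\ell^{-20}\Vert Z\Vert).\tag{C3}$$

### 3. A periodic change of frame

For $\lambda,\lambda'\in[0,1]$ let $u_\lambda(t)=e^{-i\lambda Q}e^{i\lambda Q_t}$. For $t\in[0,T]$ define
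$$v_\lambda(t)=\cos\tfrac{\pi t}{2T}\ u_\lambda(t)+i\sin\tfrac{\pi t}{2T}\ u_\lambda(t-T)R,\qquad w_{\lambda,\lambda'}(t)=v_\lambda(t)v_{\lambda'}(t)^\dagger .$$

**Lemma C.2.** The operator $w=w_{\lambda,\lambda'}(t)$ is tame and has the following properties.

(a) $w(0)=w(T)=1$.

(b) $w^\dagger w$, $ww^\dagger$ and $w_{\lambda,\lambda}$ all equal $1+O(T/\ell)$.

(c) $(H_0+\lambda g)w-w(H_0+\lambda'g)-i\partial_tw=O(1/T)$.

(d) $\Vert gw\Pi\Vert+\Vert(\partial_tw)\Pi\Vert\lesssim s$ and $\Vert(\partial_{\lambda'}w)\Pi\Vert\lesssim sT$. The same bounds hold for $w^\dagger$.

*Proof.* Tameness follows from the previous subsection. Part (a) holds because $v_\lambda(0)=1$ and $v_\lambda(T)=iR$.

(b) Put $z=u_\lambda(t)^\dagger u_\lambda(t-T)=e^{-i\lambda Q_t}e^{i\lambda Q_{t-T}}$. Expanding gives $\Vert v_\lambda^\dagger v_\lambda-1\Vert\le\Vert z-Rz^\dagger R\Vert$. The operator $Rz^\dagger R$ is $z$ with its two factors exchanged. The difference is thus at most $\Vert[Q_t,Q_{t-T}]\Vert$, which is $O(T/\ell)$ by integrating (B2). The operator $v_\lambda v_\lambda^\dagger$ has the same spectrum as $v_\lambda^\dagger v_\lambda$, and (b) follows.

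(c) Let $\mathcal D_\lambda(Y)=(H_0+\lambda g)Y-YH_0-i\partial_tY$ and $H_s^\lambda=e^{-i\lambda Q}H_se^{i\lambda Q}$. Since $u_\lambda(t)=e^{-iH_s^\lambda t}e^{iH_st}$,
$$\mathcal D_\lambda(u_\lambda)=(H_s+\lambda g-H_s^\lambda)u_\lambda+[H_0-H_s,u_\lambda].$$
The first term is $O(1/\ell)$ by (B2).

In the second term, $H_0-H_s$ meets the zones only at $x=1$ and $x=\ell-1$. The nearest-neighbor matrices of $H_s^\lambda$ and $H_s$ agree within distance $\ell/4$ of those sites. The Taylor series for the two evolutions of those Majorana operators thus agree to order $\ell/5$. For $|t|\le T=o(\ell)$ the remainders are $O(e^{-\ell})$, and so is the commutator.

Since $R$ commutes with $H_0$, and the sine and cosine have derivatives $O(1/T)$, we get $\mathcal D_\lambda(v_\lambda)=O(1/T)$. The expression in (c) equals $\mathcal D_\lambda(v_\lambda)v_{\lambda'}^\dagger-v_\lambda\mathcal D_{\lambda'}(v_{\lambda'})^\dagger$.

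(d) By Duhamel's formula, differentiating $u_\lambda$ in $t$ inserts a factor $g_t$. Differentiating in $\lambda$ inserts $Q_t-Q=-\int_0^tg_\tau\,d\tau$. By (B2), each $g_\tau$ can be moved to the right past the remaining factors, up to a sign and an error $O(1/\ell)$. Now apply Lemma C.1 and use $1/T\lesssim s$. ∎

### 4. Reading the time from a finite clock

Let $\chi:\mathbb Z\to[0,1]$ equal $1$ outside $[L\ell^{-\varepsilon},L-L\ell^{-\varepsilon}]$, equal $0$ on $[2L\ell^{-\varepsilon},L-2L\ell^{-\varepsilon}]$, and be linear in between. Its Lipschitz constant is $O(\ell^\varepsilon/T)$. Put
$$\lambda_0=1,\qquad\lambda_j=\chi(N_1)\cdots\chi(N_j),\qquad H^{(j)}=H_0+\lambda_jg .$$

Fix $j$. We treat $\lambda=\lambda_{j-1}$ as a number, taking a direct sum over the values of the earlier clocks. For the analysis, extend $N=N_j$ to all of $\mathbb Z$, and let $P$ project onto its physical range. Identify $|N\rangle$ with the function $e^{iNt/L}$ on the circle $\mathbb R/T\mathbb Z$, so that $N/L=-i\partial_t$.

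Introduce an integer-valued pointer $m$ that measures $N$ to accuracy $M$. Let $\phi(x)\propto\Phi(x/M)$ be a unit vector on $\mathbb Z$, where $\Phi\ge0$ is a fixed smooth bump supported in $[-1,1]$. Define the isometry
$$V|N\rangle=\sum_m\phi(m-N)\,|N,m\rangle .$$
Let $W$ be multiplication by $w_{\lambda,\lambda\chi(m)}(t)$, and set $X_j=PV^\dagger WVP$. This is an operator on the physical Hilbert space.

**Lemma C.3.** The operator $X=X_j$ is tame. The defect $\mathcal E=H^{(j-1)}X-XH^{(j)}$ has norm $O(1)$, and
$$\Vert\mathcal E\Pi\Vert+\Vert\mathcal E^\dagger\Pi\Vert\lesssim1/T,\qquad\Vert(1-X^\dagger X)\Pi\Vert+\Vert(1-XX^\dagger)\Pi\Vert\lesssim\ell^{-\varepsilon}.$$

*Proof.* Tameness follows from that of $w$, because the physical clock energy lies in $[0,1]$.

By Lemma C.2(a), $w$ is Lipschitz on the circle, so $[N/L,W]$ is multiplication by $-i\partial_tw$. Lemma C.2(c) then gives
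$$\mathcal E=\lambda\,PV^\dagger Wg\,\big(\chi(m)-\chi(N)\big)VP+O(1/T).$$
On the range of $V$ we have $|\chi(m)-\chi(N)|\lesssim M\ell^\varepsilon/T$. Also $\Vert g\Pi\Vert+\Vert gW^\dagger\Pi\Vert\lesssim s$. Since $sM\ell^\varepsilon\lesssim\ell^{-\varepsilon}$, the bounds on $\mathcal E$ follow.

For approximate unitarity, let $S$ be the unit shift of $m$. Then
$$VV^\dagger=\phi(m-N)\Big(\sum_{|a|\le2M}S^a\Big)\phi(m-N),\qquad\Vert\phi\Vert_\infty\lesssim M^{-1/2}.$$
The operator $e^{i\kappa N/M}$ translates $t$ by $\kappa L/M$, and $m$ commutes with $W$. Fourier expansion of $\Phi$ and Lemma C.2(d) therefore give
$$\Vert[W\Pi,\phi(m-N)]\Vert\lesssim M^{-1/2}\,sT/M,\qquad\Vert[W\Pi,S^a]\Vert\lesssim|a|\,s\ell^\varepsilon .$$
It follows that
$$\Vert(1-VV^\dagger)WV\Pi\Vert\le\Vert[W\Pi,VV^\dagger]\Vert\lesssim sT/M+sM\ell^\varepsilon\lesssim\ell^{-\varepsilon}.$$
For $\tilde X=V^\dagger WV$ we have
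$$1-\tilde X^\dagger\tilde X=V^\dagger(1-W^\dagger W)V+V^\dagger W^\dagger(1-VV^\dagger)WV .$$
With Lemma C.2(b), this gives $\Vert(1-\tilde X^\dagger\tilde X)\Pi\Vert\lesssim\ell^{-\varepsilon}$.

Finally, only pointer values within $M$ of $0$ or $L$ contribute to $(1-P)\tilde XP$. There $\chi(m)=1$, so $W=1+O(T/\ell)$ and $(1-P)\tilde XP=O(T/\ell)$. This proves the bound for $X^\dagger X$. The same argument with $w^\dagger$ treats $XX^\dagger$. ∎

### 5. The circuit

**Lemma C.4.** There are a fixed polynomial $q$ and a unitary $B_j$ of depth $O(\ell\log\ell)$, acting on the qubits of the first $5\ell$ sites of the cell, with the following property. For $Y_j=X_j\,q(X_j^\dagger X_j)$ and every tame $Z$,
$$\Vert(B_j-Y_j)Z\Omega\Vert_2+\Vert(B_j-Y_j)^\dagger Z\Omega\Vert_2\lesssim\ell^{-10}.$$

*Proof.* Say that a circuit *encodes* an operator if that operator is its block with all work qubits zero at input and output.

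Given $\lambda$ and $t$ to $O(\log\ell)$ bits, the unitary $u_\lambda(t)=e^{-i\lambda Q}e^{-iH_st}e^{i\lambda Q}e^{iH_st}$ is a product of $O(\log\ell)$ controlled Gaussian unitaries. It has depth $O(\ell\log\ell)$ by (G1).

Rotate a work qubit to $\cos\frac{\pi t}{2T}|0\rangle+i\sin\frac{\pi t}{2T}|1\rangle$. Use it to select $u_\lambda(t)$ or $u_\lambda(t-T)R$, and then apply a Hadamard gate to it. This encodes $v_\lambda/\sqrt2$, and two such circuits encode $w/2$.

To encode $X_j/2$, proceed as follows.

1. Prepare $\phi$ on work qubits and add $N_j$ to it.
2. Pad the clock with $O(\log\ell)$ work qubits and Fourier transform it.
3. Compute $\lambda$ and $\lambda\chi(m)$, apply the encoding of $w/2$, and uncompute them.
4. Invert the Fourier transform, the addition and the preparation of $\phi$.

The encoded matrix elements are those of $X_j/2$, with rounded parameters and with integrals over $t$ replaced by Riemann sums. All Lipschitz constants are polynomial in $\ell$, so $O(\log\ell)$ bits make the error $O(\ell^{-20})$. The gates within the register number $O(M\operatorname{polylog}\ell)=o(\ell)$, and $\operatorname{polylog}\ell$ work qubits suffice.

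If $C$ encodes $X/2$ and $\mathcal R=2|0\rangle\langle0|-1$ acts on the work qubits, then $-C\mathcal RC^\dagger\mathcal RC$ encodes $X'=\frac12(3X-XX^\dagger X)$ [22]. One more work qubit rescales this to $X'/2$, so the step can be repeated. Moreover,
$$1-X'^\dagger X'=\tfrac14(4-X^\dagger X)(1-X^\dagger X)^2 .$$
After a constant number of steps we encode an operator $Y_j$ for which $1-Y_j^\dagger Y_j$ is a polynomial multiple of $(1-X^\dagger X)^{\lceil20/\varepsilon\rceil}$. Repeated use of (C3) and Lemma C.3 gives $\Vert(1-Y_j^\dagger Y_j)Z\Omega\Vert_2\lesssim\ell^{-20}$ for tame $Z$. The same holds for $1-Y_jY_j^\dagger$.

Let $B_j$ be this circuit, conjugated by the circuits that expose the register and produce the work qubits. Then $\Pi_0B_j\Pi_0=Y_j\Pi_0+O(\ell^{-20})$. Unitarity gives $\Vert(1-\Pi_0)B_j\Pi_0Z\Omega\Vert_2^2\lesssim\ell^{-20}$, while (C2) gives $\Vert(1-\Pi_0)Z\Omega\Vert_2\lesssim\ell^{-20}$. These prove the first bound, and the adjoint is treated identically. ∎

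### 6. Proof of the upper bound in Theorem V.2

Put $Y=Y_1\cdots Y_k$ and $U_b=B_1\cdots B_k$. Move the Hamiltonian through the factors $X_j$ and $X_j^\dagger$ one at a time. This writes $H^{(0)}Y-YH^{(k)}$ as a sum of $O(1)$ terms, each a defect from Lemma C.3 or its adjoint, placed between two tame operators. By (C3), this operator and its adjoint both send $\Omega$ to a vector of norm $O(1/T)$.

It remains to remove $H^{(k)}-H_0=\lambda_kg$. Each clock has $\chi(N_j)\ne0$ with probability $O(\ell^{-\varepsilon})$, independently of the others. By (C2), for tame $Z$,
$$\Vert\lambda_kgZ\Omega\Vert_2\lesssim\Vert\lambda_k\Omega\Vert_2\lesssim\ell^{-k\varepsilon/2}\le1/\ell .$$

Telescoping Lemma C.4 gives $\Vert(U_b-Y)\Omega\Vert_2+\Vert(U_b-Y)^\dagger\Omega\Vert_2\lesssim\ell^{-10}$. Only the three blocks that meet the cell contribute to $[H_0,U_b-Y]$. Their Hamiltonian has norm $O(\ell)$ and commutes with $\Omega$, so replacing $Y$ by $U_b$ costs $O(\ell^{-9})$.

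Since $K_b=g+O(1/T)$, Lemma B.2 applies with $\delta\lesssim1/T$ and gives
$$D(\rho\Vert\sigma)+D(\sigma\Vert\rho)\lesssim\frac n{\ell T^2}\asymp\frac n{\ell^{3-10\varepsilon}} .$$

The state $\rho_0$ is prepared from independent bits by blockwise Gaussian circuits. Hence $\rho$ is a QHBM with product $p$ and depth $O(\ell\log\ell)$. For large $d$, take $\ell\asymp d/\log d$ and rename $\varepsilon$. For bounded $d$, the maximally mixed state suffices. ∎
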